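# THE MINIMAL BIC PENALTY AND AN $s^{3/2}$ SAMPLE SIZE BARRIER FOR PENALIZED COX REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the penalty $k_n$ and the signal strength $\rho_n$ that a modified BIC needs in a Cox model with $n$ subjects, $d$ covariates and $s$ nonzero coefficients. Assume well-conditioned sub-Gaussian covariates, bounded relative risks, nondegenerate follow-up, and a model size bound $m\ge s$ with $m\log(ed/m)=o(n)$. We prove that the criterion, minimized over all such models or over a suitable grid of SICA-penalized estimators, is sign consistent if $k_n\gg\log d+s^2/n$ and $n\rho_n^2\gg k_n$. For $\sqrt n\ll s\le n/\log n$, we construct a model of this kind, with bounded covariates and a small fixed event rate, in which the term $s^2/n$ is necessary. If $n^{-1/2}\le\rho_n\le cs/n$ in this model, then with probability tending to one no concave penalty gives a maximizer with the true signs, however it is tuned. Thus concave penalized partial likelihood needs $n\gtrsim s^{3/2}$ in the worst case.

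**Keywords:** Cox models; minimal penalty; modified BIC; penalized likelihood; SICA penalty

**2010 MR Subject Classification:** 62N01; 62N02

## 1 Introduction

In the Cox model [4], a subject with covariates $z\in\mathbb R^d$ has hazard $h_0(t)\exp(\beta_0^Tz)$, where $h_0$ is unspecified. Let $T_i$ and $C_i$ be the failure and censoring times of subject $i$. Put $\tilde T_i=\min(T_i,C_i)$, $\delta_i=I(T_i\le C_i)$ and $Y_i(t)=I(\tilde T_i\ge t)$. The log partial likelihood is
$$l_n(\beta)=\sum_{i=1}^n\delta_i\{\beta^Tz_i-\log S(\beta,\tilde T_i)\},\qquad S(\beta,t)=\sum_{j=1}^nY_j(t)e^{\beta^Tz_j}.$$
Following Fan and Li [5], variables are often selected by maximizing
$$Q_n(\beta)=l_n(\beta)-n\sum_{j=1}^dp(|\beta_j|).\tag{1.1}$$
We call $p:[0,\infty)\to[0,\infty)$ a *concave penalty* if it is concave and $p(0)=0$. Examples are $L_0$, $L_1$, SCAD, MCP and the SICA penalty $p_{\lambda,\tau}(x)=\lambda(\tau+1)x/(x+\tau)$ of Lv and Fan [13]. Write $\mathcal A=\{j:\beta_{0j}\ne0\}$, $s=|\mathcal A|$ and $\rho_n=\min_{j\in\mathcal A}|\beta_{0j}|$.

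Shi et al. [18] tuned the SICA estimator by a modified BIC (MBIC) that charges $k_n$ for each selected covariate. Their consistency theorem assumes $k_n\gg d$ and $n\rho_n^2\gg dk_n$, while their simulations use $k_n=2\log n$. In linear regression, logarithmic penalties suffice [3], and signals of order $\sqrt{\log d/n}$ can be recovered once $n\gtrsim s\log d$ [21, 22]. It is natural to ask whether the same is true for the Cox model.

Sufficient conditions for consistent selection in Cox regression are given in [1, 9, 12, 15]. For generalized linear models, the results of [8, 11] with nearly optimal signal strength require $n\gtrsim s^3\log d$, and the logistic bounds in [6] require $n\gg s^2$. It is also known that likelihood and two-step estimators with $s$ nuisance parameters can have a bias of order $s/n$ [2, 10, 16, 17], and that logistic likelihood ratios are inflated when the dimension is proportional to $n$ [19]. To our knowledge, the effect of such a bias on variable selection has not been determined.

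In this paper we determine it up to constants. Suppose that $s\to\infty$, $d\ge2s$ and $s\log(nd)=o(n)$. For the worst sub-Gaussian design under the conditions of Section 2.1, the orders of the thresholds for minimizing the MBIC are as follows.

| True model size | Minimal $k_n$ | Minimal $\rho_n$ |
|---|---|---|
| $s\lesssim\sqrt{n\log d}$ | $\log d$ | $\sqrt{\log d/n}$ |
| $\sqrt{n\log d}\ll s\ll n^{2/3}$ | $s^2/n$ | $s/n$ |
| $s\gg n^{2/3}$ | no choice works | even $s^{-1/2}$ is too small |

The last row arises because bounded relative risks force $\rho_n=O(s^{-1/2})$. For sign recovery, the lower bounds on $\rho_n$ hold for all concave penalties and all tuning rules. At $\rho_n\asymp s^{-1/2}$, these methods therefore need a sample size of order
$$s\log d+s^{3/2},$$
and the SICA estimator tuned by MBIC attains this order.

The paper is organized as follows. Section 2 describes the criterion and proves the upper and lower bounds. Section 3 shows that the upper bound is attained by solving a few convex programs. Section 4 concludes.

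## 2 Modified BIC (MBIC) for Penalized Cox Regression

### 2.1 Methodology

Let $d\ge2$, and fix a model size bound $m$ with $1\le s\le m\le d$. The choice $m=d$ imposes no restriction. Let $\hat\beta(\lambda,\tau)$ be a global maximizer of (1.1) over $\{\|\beta\|_0\le m\}$ with $p=p_{\lambda,\tau}$. As in [18], we choose $(\lambda,\tau)$ in a finite grid $\Omega$ by minimizing, over these estimators,
$$\mathrm{MBIC}(\beta)=-2l_n(\beta)+k_n\|\beta\|_0.$$
The oracle estimator $\hat\beta^o$ maximizes $l_n$ over vectors that vanish outside $\mathcal A$.

We regard the covariates as fixed. Let $H_0(t)=\int_0^th_0$, and let $\|\cdot\|$ be the Euclidean or operator norm. For a constant $K\ge1$ we assume the following.

**(C1)** The variables $T_1,C_1,\dots,T_n,C_n$ are independent, $C_i\le1$ and $P(C_i=1)\ge1/K$. Moreover, $1/K\le H_0(1)\le K$ and $|\beta_0^Tz_i|\le K$.

**(C2)** For all $a\in\mathbb R$ and all $v$ with $\|v\|_0\le2m$,
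$$\frac{\|(a,v)\|}{K}\le\frac1n\sum_i|a+v^Tz_i|\le\Big\{\frac1n\sum_i(a+v^Tz_i)^2\Big\}^{1/2}\le K\|(a,v)\|.$$

Put
$$\nu_i=\|z_{i\mathcal A}\|^2/n,\qquad L_n=\sum_i\nu_i^2.$$
Up to constants, $L_n$ is the sum of the squared leverages of the true model. Conditions (C1) and (C2) give
$$\nu_i\le K^2,\qquad\sum_i\nu_i\le K^2s,\qquad s^2/n\le K^4L_n,\qquad s\rho_n^2\le K^4.\tag{2.1}$$

**Remark 1** The lower bound in (C2) is stronger than a sparse eigenvalue condition, but it holds for the usual random designs. Suppose that the $z_i$ are i.i.d., with bounded sub-Gaussian norm and covariance eigenvalues bounded away from zero. By Hölder's inequality, $E|a+v^Tz|\ge c\|(a,v)\|$. The unit vectors in (C2) have a net of any fixed mesh, respecting supports, with $\exp\{Cm\log(ed/m)\}$ points. Bernstein's inequality on this net shows that (C2) holds with probability tending to one if $m\log(ed/m)=o(n)$. Also $EL_n=O(s^2/n)$. Our results then apply conditionally on the covariates.

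We write $U=\nabla l_n$, $D=\sum_i\delta_i$, $\phi(y)=e^y-1-y$ and $\psi(x)=\min(x^2,x)$. Note that $\phi(y)\ge\psi(|y|)/4$. The positive constants $c$ and $C$ may change from line to line.

### 2.2 Theoretical Results: Sufficient Conditions

**Theorem 1** (Sign consistency) Assume (C1) and (C2). For every $\varepsilon>0$ there is $M=M(K,\varepsilon)$ such that, if
$$n\ge Mm\log(ed/m),\qquad k_n\ge M(\log d+L_n),\qquad n\rho_n^2\ge Mk_n,\tag{2.2}$$
then the following hold with probability at least $1-\varepsilon$.

(i) The oracle estimator has the signs of $\beta_0$ and is the unique minimizer of MBIC over $\{\|\beta\|_0\le m\}$.

(ii) If $\Omega$ contains a pair with $k_n/2\le n\lambda\le k_n$ and $0<\tau\le1/n$, then the SICA estimator selected by MBIC has the signs of $\beta_0$.

For the designs of Remark 1, it is thus enough that $k_n\gg\log d+s^2/n$ and $n\rho_n^2\gg k_n$.

We need two lemmas. The first is a form of restricted strong convexity [14].

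**Lemma 1** Assume (C1) and (C2). There are $c_0,C>0$, depending only on $K$, such that if $m\log(ed/m)\le c_0n$, then the following hold with probability at least $1-Ce^{-c_0n}$. We have $D\ge c_0n$, $\sum_iY_i(1)\ge c_0n$, and
$$l_n(\beta+v)\le l_n(\beta)+v^TU(\beta)-c_Bn\psi(\|v\|)\tag{2.3}$$
whenever $\sum_ie^{|\beta^Tz_i|}\le Bn$ and either $\|v\|_0\le2m$ or $\|v\|_1\le c_0\sqrt m\|v\|$. Here $B\ge1$ is arbitrary, and $c_B>0$ depends only on $K$ and $B$.

**Proof** By (C1), $E\delta_i\ge c$ and $EY_i(1)\ge c$. Hoeffding's inequality gives the first two claims. Together with (C2) and the net in Remark 1, it also gives
$$n^{-1}\sum_iY_i(1)|a+v^Tz_i|\ge c\|(a,v)\|\tag{2.4}$$
for all $a$ and all $2m$-sparse $v$.

If $\|v\|_1\le c_0\sqrt m\|v\|$, split $v$ into blocks of $m$ coordinates in decreasing order of magnitude. The norms of the blocks after the first sum to at most $\|v\|_1/\sqrt m\le c_0\|v\|$. For small $c_0$, both (2.4) and the upper bound in (C2) therefore extend to $v$, with other constants. In either case, the Paley–Zygmund inequality gives $c_1n$ subjects with $Y_i(1)=1$ and $|a+v^Tz_i|\ge c_1\|v\|$, where $c_1=c_1(K)>0$.

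At a failure time $t$, let $\pi_i=Y_i(t)e^{\beta^Tz_i}/S(\beta,t)$ and $a=-\sum_i\pi_iv^Tz_i$. This failure contributes
$$\log\Big\{1+\sum_i\pi_i\phi(a+v^Tz_i)\Big\}$$
to $l_n(\beta)+v^TU(\beta)-l_n(\beta+v)$. By Markov's inequality, at least $c_1n/2$ of the subjects found above have $e^{|\beta^Tz_i|}\le2B/c_1$, and hence $\pi_i\ge c_1/(2B^2n)$. Summing over failures proves (2.3) for $\|v\|\le1$. Concavity along rays extends it to $\|v\|>1$. ∎

The second lemma is the main step. It constructs an explicit point whose score on $\mathcal A$ has squared norm of order $n(1+L_n)$, compared with $ns$ at $\beta_0$. Put $\omega(q)=1+L_n+q\log(ed/q)$, with $\omega(0)=1+L_n$.

**Lemma 2** Assume (C1) and (C2). For every $\varepsilon>0$ there is $C=C(K,\varepsilon)$ such that, for $n\ge C$, with probability at least $1-\varepsilon$ some $\tilde\beta$ vanishing outside $\mathcal A$ satisfies
$$\|\tilde\beta-\beta_0\|_\infty\le C\sqrt{\log d/n},\qquad\sum_ie^{2|\tilde\beta^Tz_i|}\le Cn,\tag{2.5}$$
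$$\|U_{\mathcal A\cup J}(\tilde\beta)\|^2\le Cn\,\omega(|J|)\quad\text{for all }J\subset\mathcal A^c\text{ with }|J|\le m.\tag{2.6}$$

**Proof** Put $\eta_i=\beta_0^Tz_i$, $\Lambda_i=e^{\eta_i}H_0(\tilde T_i)$, $\xi_i=\delta_i-\Lambda_i$ and $\mu_i=E\Lambda_i=E\delta_i\ge c$. The pairs $(\xi_i,\Lambda_i-\mu_i)$ are independent, centered and bounded. Define
$$F=\sum_i\mu_iz_{i\mathcal A}z_{i\mathcal A}^T,\qquad u=F^{-1}\sum_iz_{i\mathcal A}\xi_i,\qquad\tilde\beta_{\mathcal A}=\beta_{0\mathcal A}+u.$$
The eigenvalues of $F/n$ lie in $[c,C]$. Let $V_{ij}=z_{i\mathcal A}^TF^{-1}z_{j\mathcal A}$ and $a_i=u^Tz_{i\mathcal A}=\sum_jV_{ij}\xi_j$. Then
$$\|V\|\le C,\qquad V_{ii}\le C\nu_i,\qquad\sum_jV_{ij}^2\le C\nu_i.$$
Thus $u_j$ and $a_i$ are sub-Gaussian with variance proxies $C/n$ and $C\nu_i\le C$. In particular,
$$Ee^{2|a_i|}\le C,\qquad E\phi(a_i)\le C\nu_i,\qquad E\phi(a_i)^2\le C\nu_i^2.\tag{2.7}$$
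Hence (2.5) and $\sum_iY_i(1)\ge c_0n$ hold on an event $\mathcal E$ of probability at least $1-\varepsilon/2$.

For $g\in\mathbb R^d$, define the norm
$$\|g\|_*=\max_{J\subset\mathcal A^c,\,|J|\le m}\frac{\|g_{\mathcal A\cup J}\|}{\sqrt{n\,\omega(|J|)}}.$$
We use two facts about it.

(a) By (C2), $\|\sum_ir_iz_i\|_*\le K\|r\|/\sqrt{1+L_n}$ for every $r\in\mathbb R^n$.

(b) Suppose that $E\|g_{\mathcal A}\|^2\le Cn(1+L_n)$, and that $v^Tg$ is sub-Gaussian with variance proxy $Cn$ for every $m$-sparse unit vector $v$. Then $E\|g\|_*\le C$. This follows from a union bound over $q$ and over nets with $5^q\binom dq$ points.

By Markov's inequality, it remains to show that $E\{I_{\mathcal E}\|U(\tilde\beta)\|_*\}\le C$. Let $\hat H_\beta(t)=\sum_j\delta_jI(\tilde T_j\le t)/S(\beta,\tilde T_j)$ be the Breslow estimator. Exchanging sums gives
$$U(\beta)=\sum_iz_i\{\delta_i-e^{\beta^Tz_i}\hat H_\beta(\tilde T_i)\}.\tag{2.8}$$
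Therefore $U(\tilde\beta)=I_1-I_2-I_3-I_4$, where
$$I_1=\sum_iz_i(\xi_i-\mu_ia_i),\qquad I_2=\sum_iz_i(\Lambda_i-\mu_i)a_i,$$
$$I_3=\sum_iz_i\Lambda_i\phi(a_i),\qquad I_4=\sum_iz_ie^{\eta_i+a_i}(\hat H_{\tilde\beta}-H_0)(\tilde T_i).$$

The vector $I_1$ vanishes on $\mathcal A$ by the choice of $u$. For an $m$-sparse unit vector $v$, the variable $v^TI_1$ is linear in $\xi$, with a coefficient vector of norm at most $C\sqrt n$. So (b) gives $E\|I_1\|_*\le C$. By (a) and (2.7), $E\|I_3\|_*\le C$.

In $I_2$, the diagonal part $\sum_iz_i(\Lambda_i-\mu_i)V_{ii}\xi_i$ has bounded norm by (a). For the rest we use the decoupling argument of [20, Section 6.1]. Let $R$ be a uniformly random subset of the subjects, and put $a_i^R=\sum_{j\notin R}V_{ij}\xi_j$. The off-diagonal part equals
$$4E_R\sum_{i\in R}z_i(\Lambda_i-\mu_i)a_i^R.$$
Fix $R$ and split the sum according to whether $|a_i^R|>1$. The terms with $|a_i^R|>1$ are covered by (a), because $\sum_iE(a_i^R)^4\le CL_n$. Let $g$ be the sum of the other terms. Given the subjects outside $R$, these terms are independent and centered, with bounded multipliers of $z_i$. Hoeffding's lemma gives the sub-Gaussian condition in (b), and
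$$E\|g_{\mathcal A}\|^2\le C\sum_in\nu_iE(a_i^R)^2\le CnL_n.$$
Thus $E\|I_2\|_*\le C$.

For $I_4$, by (a) and (2.5) it suffices to prove
$$E\Big\{I_{\mathcal E}\sup_{t\le1}|\hat H_{\tilde\beta}(t)-H_0(t)|\Big\}\le C\sqrt{(1+L_n)/n}.\tag{2.9}$$
On $\mathcal E$, the Cauchy–Schwarz inequality shows that $S(\tilde\beta,t)$ and $S(\beta_0,t)$ are at least $cn$ on $[0,1]$. The process $\hat H_{\beta_0}-H_0$, stopped when $S(\beta_0,\cdot)$ falls below $cn$, is a martingale with variance at most $C/n$. By Doob's inequality it contributes at most $C/\sqrt n$ to (2.9). Next, on $\mathcal E$,
$$\sup_t|\hat H_{\tilde\beta}(t)-\hat H_{\beta_0}(t)|\le\frac C{n^2}\sum_j\Big\{|u^TG(\tilde T_j)|+\sum_i\phi(a_i)\Big\},$$
where $G(t)=\sum_iY_i(t)e^{\eta_i}z_{i\mathcal A}$. Its mean $\bar G(t)$ has norm at most $Cn$. Condition on subject $j$, and bound that subject's own terms using $\|z_{j\mathcal A}\|\le K\sqrt n$. This gives
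$$E\|(G-\bar G)(\tilde T_j)\|^2\le Cns,\qquad E|u^T\bar G(\tilde T_j)|\le C\sqrt n.$$
We also have $E\|u\|^2\le Cs/n$ and $\sum_iE\phi(a_i)\le Cs$. The left side of (2.9) is therefore at most $C(n^{-1/2}+s/n)$, and (2.1) completes the proof. ∎

**Proof of Theorem 1** We work on the events of Lemmas 1 and 2, the latter with $\varepsilon/2$. The constants $c,C$ depend on $K$ and $\varepsilon$, and $M$ is chosen last. By (2.1) and (2.2), for large $M$,
$$\omega(m)\le Cn/M,\qquad\|\tilde\beta-\beta_0\|_\infty\le\rho_n/4,\qquad s/(n\rho_n)\le K^2/M.\tag{2.10}$$

For $\|\beta\|_0\le m$, we measure overfitting and underfitting by
$$q=|\{j\notin\mathcal A:\beta_j\ne0\}|,\qquad r=|\{j\in\mathcal A:|\beta_j-\beta_{0j}|>\rho_n/2\}|.$$
If $q=r=0$, then $\beta$ has the true signs. With $v=\beta-\tilde\beta$, (2.3), (2.6) and (2.10) give
$$l_n(\beta)-l_n(\tilde\beta)\le C\sqrt{n\omega(q)}\,\|v\|-cn\psi(\|v\|)\le C\omega(q)-\frac c2n\psi(\|v\|).$$
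In particular, all the optima in the theorem exist. We have $\|v\|^2\ge r\rho_n^2/16$ and $r\rho_n^2\le K^4$, so $\psi(\|v\|)\ge cr\rho_n^2$. Also $\omega(q)\le C(1+q)k_n/M$. For large $M$ we obtain
$$l_n(\beta)-l_n(\tilde\beta)\le k_n(1+q)/16-3k_nr.\tag{2.11}$$
Since $\|\beta\|_0\ge s+q-r$ and $\|\tilde\beta\|_0=s$, it follows that
$$\mathrm{MBIC}(\beta)\ge\mathrm{MBIC}(\tilde\beta)+3k_n/4\quad\text{whenever }q+r\ge1.\tag{2.12}$$
Thus every minimizer of MBIC has the true signs. It equals $\hat\beta^o$, because $l_n$ is strictly concave in $\beta_{\mathcal A}$ by Lemma 1. This proves (i).

For (ii), let $\hat\beta$ be the SICA estimator at the stated pair, and put $\kappa=n\lambda(1+\tau)\in[k_n/2,2k_n]$. At a nonzero coordinate, the second-order necessary condition gives
$$\frac{2\kappa\tau}{(|\hat\beta_j|+\tau)^3}\le-\partial_j^2l_n(\hat\beta)\le n\max_iz_{ij}^2\le K^2n^2.$$
If $|\hat\beta_j|\le\tau$, the left side is at least $k_nn^2/8$, which is impossible for large $M$. So each nonzero coordinate costs at least $\kappa/2$ in (1.1). Each of the $s-r$ accurate coordinates costs at least $\kappa(1-2\tau/\rho_n)$, and $\tilde\beta$ costs at most $\kappa s$. From $Q_n(\hat\beta)\ge Q_n(\tilde\beta)$ and (2.10),
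$$l_n(\hat\beta)-l_n(\tilde\beta)\ge\kappa(q/2-r-2s\tau/\rho_n)\ge k_nq/4-2k_nr-k_n/16.$$
Comparison with (2.11) gives $3q/16+r\le1/8$, so $q=r=0$. Consequently $\mathrm{MBIC}(\hat\beta)\le\mathrm{MBIC}(\tilde\beta)+k_n/8$, and (2.12) excludes every candidate with wrong signs. ∎

### 2.3 Theoretical Results: Necessary Conditions

Fix $\Gamma\ge1$, and let $d>s$ and $0<\rho_n\le\Gamma/\sqrt s$. We define a model $\mathcal M$ with i.i.d. subjects.

Let $\zeta_i,\sigma_{i1},\dots,\sigma_{id}$ be independent uniform signs, and regard $w_i=(1+\sigma_{i,s+1})/2$ as a treatment indicator. Let $\mathcal A=\{1,\dots,s\}$, and let $\Pi$ be the projection of $\mathbb R^s$ orthogonal to $\mathbf 1=(1,\dots,1)^T$. Put
$$x_i=w_i\Pi\sigma_{i\mathcal A},\qquad z_{i\mathcal A}=x_i+\zeta_i\mathbf 1/\sqrt s,\qquad z_{ij}=\sigma_{ij}\quad(j>s).$$
All true coefficients equal $\rho_n$. The baseline hazard is a constant $\alpha\le e^{-\Gamma}/4$, and $C_i=1$.

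These covariates are centered, sub-Gaussian and bounded by 3. Their covariance eigenvalues lie in $[1/2,1]$, and the null covariates are uncorrelated with the true ones. Moreover, $\beta_0^Tz_i=\gamma_0\zeta_i$ with $\gamma_0=\rho_n\sqrt s\le\Gamma$. So $\mathcal M$ satisfies (C1) and the assumptions of Remark 1.

Call $\beta$ a *coordinatewise maximizer* of $Q_n$ if $Q_n(\beta)\ge Q_n(0)$ and no change of a single coordinate increases $Q_n$. This includes every global maximizer. It also includes every maximizer over $\{\|\beta\|_0\le m\}$ with fewer than $m$ nonzero entries.

**Theorem 2** (The $s/n$ barrier) There are $\alpha,c>0$, depending only on $\Gamma$, with the following property. Suppose that
$$s/\sqrt n\to\infty,\qquad s\log n\le n,\qquad n^{-1/2}\le\rho_n\le\Gamma s^{-1/2}.$$
Then in $\mathcal M$ the following hold with probability tending to one.

(i) If $k_n\le cs^2/n$, the maximum partial likelihood estimator on $\{1,\dots,s+1\}$ has a smaller MBIC than every vector with support $\mathcal A$.

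(ii) If $\rho_n\le cs/n$, some model of size $s$ has a larger maximized partial likelihood than $\mathcal A$.

(iii) If $\rho_n\le cs/n$, there is no concave penalty $p$ for which $Q_n$ has a coordinatewise maximizer with the signs of $\beta_0$.

Part (iii) holds simultaneously for all $p$, so the penalty may depend on the data. If $s^{3/2}\ge\Gamma n/c$, parts (ii) and (iii) apply even at the largest signal $\rho_n=\Gamma/\sqrt s$.

The idea is that estimation noise perturbs the fitted log risks of the treated subjects. Since the exponential is convex, their average fitted risk is too large, and the null treatment indicator corrects it. The next lemma makes this precise.

**Lemma 3** For a sufficiently small $\alpha=\alpha(\Gamma)$, under the assumptions of Theorem 2 and with probability tending to one, every $\beta$ that vanishes outside $\mathcal A$ and satisfies
$$\|\Pi U_{\mathcal A}(\beta)\|\le9D\|\Pi\beta_{\mathcal A}\|\tag{2.13}$$
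has $U_{s+1}(\beta)\le-\alpha s$.

**Proof** Here $c$ and $C$ depend on $\Gamma$ but not on $\alpha$. Write $\beta_{\mathcal A}=u+\gamma\mathbf 1/\sqrt s$ with $u=\Pi\beta_{\mathcal A}$, so that $\beta^Tz_i=\gamma\zeta_i+u^Tx_i$. Let $\pi_{ti}\propto Y_i(t)e^{\gamma\zeta_i}$ be probability weights, and put
$$\bar w_t=\sum_i\pi_{ti}w_i,\qquad\bar x_t=\sum_i\pi_{ti}x_i,\qquad R_t=\sum_i\pi_{ti}\phi(u^Tx_i),\qquad b=\sum_i\delta_ix_i.$$

We first show that, with probability tending to one and uniformly in $t\le1$, $\gamma\in\mathbb R$ and $u\perp\mathbf 1$,
$$c\alpha n\le D\le C\alpha n,\qquad|\bar w_t-\tfrac12|\le\alpha s/n,\qquad\Big|\sum_i\delta_i(w_i-\tfrac12)\Big|\le\alpha s,\tag{2.14}$$
$$\|\bar x_t\|\le C\sqrt{s/n},\qquad\sum_i\pi_{ti}(u^Tx_i)^2\le C\|u\|^2,\qquad R_t\ge c\psi(\|u\|),\tag{2.15}$$
$$c\sqrt{\alpha ns}\le\|b\|\le C\sqrt{ns},\qquad\max_i|b^Tx_i|\le C\|b\|\sqrt{\log n}.\tag{2.16}$$

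The law of large numbers gives the bounds on $D$. It also shows that each class $\{\zeta_i=\pm1\}$ has at least $n/3$ survivors at time 1. Condition on all $(\zeta_i,\tilde T_i,\delta_i)$, which are independent of the $\sigma_{ij}$. The weights $\pi_t$ are a mixture of the uniform laws on the risk sets of the two classes, so it suffices to treat those laws.

Kolmogorov's maximal inequality and $s/\sqrt n\to\infty$ give the rest of (2.14). A sum of the $x_i$ over a fixed set has norm at most $C\sqrt{ns}$, except with probability $e^{-s}$. Only $O(n)$ sets are needed, so this bounds $\|\bar x_t\|$ and $\|b\|$ from above. The net argument of Remark 1 gives the second bound in (2.15). Applied to the survivors of each class, together with the Paley–Zygmund inequality, it gives the third.

Given the $w_i$ as well, the coordinates of $\sum_i\delta_iw_i\sigma_{i\mathcal A}$ are i.i.d., with variance at least $c\alpha n$ and kurtosis at most 3. Chebyshev's inequality gives the lower bound on $\|b\|$. Finally, $x_i$ is independent of $b-\delta_ix_i$. Hoeffding's inequality gives
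$$|b^Tx_i|\le2\sqrt{\log n}\,(\|b\|+\sqrt s)+s\quad\text{for all }i.$$
This proves (2.16), since $s\le\|b\|$ for large $n$.

The remaining argument is deterministic. Write $\sum_t$ for a sum over the $D$ failure times. At $\beta$, the risk set probabilities are $\pi_{ti}e^{u^Tx_i}/N_t$, where $N_t=1+u^T\bar x_t+R_t$. By (2.15) and $s=o(n)$, we have $|u^T\bar x_t|\le R_t/2+Cs/n$. Hence
$$N_t\ge\frac{1+R_t}2,\qquad1-\frac1{N_t}\ge\frac{R_t}{2(1+R_t)}-\frac{Cs}n.\tag{2.17}$$
Untreated subjects have $x_i=0$, so their total probability is $(1-\bar w_t)/N_t$. It follows that
$$\frac12U_{s+1}(\beta)=\sum_i\delta_i(w_i-\bar w_{\tilde T_i})-\sum_t(1-\bar w_t)\Big(1-\frac1{N_t}\Big).$$

Suppose that $U_{s+1}(\beta)>-\alpha s$. By (2.14), the last sum is at most $3\alpha s$. Then (2.17), followed by (2.15) and $D\ge c\alpha n$, gives
$$\sum_t\frac{R_t}{1+R_t}\le C\alpha s,\qquad\|u\|\le C\sqrt{s/n}.\tag{2.18}$$
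Let $v=b/\|b\|$, which is orthogonal to $\mathbf 1$. By (2.13) and (2.18), $|v^TU_{\mathcal A}(\beta)|\le C\alpha\sqrt{ns}$. On the other hand,
$$\|b\|-v^TU_{\mathcal A}(\beta)=\sum_t\frac1{N_t}\sum_i\pi_{ti}\{1+u^Tx_i+\phi(u^Tx_i)\}v^Tx_i.$$
By (2.15)–(2.18), the right side is at most
$$CD(\sqrt{s/n}+\|u\|)+C\sqrt{\log n}\sum_t\frac{R_t}{1+R_t}\le C\alpha\sqrt{ns},$$
where we used $s\log n\le n$. Thus $c\sqrt{\alpha ns}\le\|b\|\le C\alpha\sqrt{ns}$, which is false for small $\alpha$. ∎

**Proof of Theorem 2** Fix $\alpha$ as in Lemma 3. Constants now depend only on $\Gamma$. A second directional derivative of $-l_n$ is a sum of $D$ variances, so for all $\beta$ and $v$,
$$l_n(\beta+v)\ge l_n(\beta)+v^TU(\beta)-\frac D2\max_i(v^Tz_i)^2.\tag{2.19}$$

We first bound the total gain in likelihood. By (2.15) and (2.16), $\|\Pi U_{\mathcal A}(\beta_0)\|\le C\sqrt{ns}$. The scores at $\beta_0$ in the direction $\mathbf 1/\sqrt s$ and in coordinate $s+1$ have mean zero and variance at most $n$. Apply Lemma 1 at $\beta_0$ to the first $s+1$ covariates. With probability tending to one, the estimator in (i) and $\hat\beta^o$ exist, and
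$$\|\hat\beta^o-\beta_0\|\le C\sqrt{s/n},\qquad l_n(\hat\beta^o)\le l_n(\beta_0)+Cs.$$
Using (2.19) at $\beta_0$ with $v=-\beta_0$, and $\rho_n\ge n^{-1/2}$, we get
$$\|\hat\beta^o\|\le C\rho_n\sqrt s,\qquad l_n(\hat\beta^o)-l_n(0)\le Cns\rho_n^2.\tag{2.20}$$

(i) Since $U_{\mathcal A}(\hat\beta^o)=0$, Lemma 3 gives $U_{s+1}(\hat\beta^o)\le-\alpha s$. Set coordinate $s+1$ to $-\alpha s/n$. By (2.19), this increases $2l_n$ by at least $\alpha^2s^2/n$, which proves (i).

(ii) By (2.20), some $j\in\mathcal A$ has $|\hat\beta_j^o|\le C\rho_n$. Set this coordinate to zero and coordinate $s+1$ to $-\alpha s/(2n)$. By (2.19), $l_n$ increases by at least $\alpha^2s^2/(4n)-Cn\rho_n^2$. This is positive when $c$ is small.

(iii) Suppose that $\beta$ is a coordinatewise maximizer with the true signs. Write $f=np$ and $U_j=U_j(\beta)$. By (2.19) and $|z_{ij}|\le3$,
$$f(|\beta_j+y|)\ge f(|\beta_j|)+U_jy-\tfrac92Dy^2\quad\text{for all }j\text{ and }y.\tag{2.21}$$
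For $j\in\mathcal A$, the concave function $f$ thus has a smooth minorant touching it at $\beta_j>0$. So $f$ is differentiable there, with $f'(\beta_j)=U_j$. Also $U_j\ge0$, because a nonnegative concave function on $[0,\infty)$ is nondecreasing.

For $j,k\in\mathcal A$, apply (2.21) with $y=\beta_k-\beta_j$, exchange $j$ and $k$, and add. Together with concavity, this gives
$$0\le(U_j-U_k)(\beta_k-\beta_j)\le9D(\beta_j-\beta_k)^2.$$
Moreover $U_j=U_k$ when $\beta_j=\beta_k$. Hence $|U_j-U_k|\le9D|\beta_j-\beta_k|$. Squaring and summing over pairs yields (2.13), so $U_{s+1}\le-\alpha s$ by Lemma 3. Now (2.21) with $j=s+1$ and $y=-\rho_n$ gives
$$f(\rho_n)\ge\alpha s\rho_n-\tfrac92n\rho_n^2.\tag{2.22}$$

It remains to bound $f(\rho_n)$ from above. From $Q_n(\beta)\ge Q_n(0)$ and (2.20),
$$\sum_{j\in\mathcal A}f(\beta_j)\le Cns\rho_n^2,\qquad l_n(\hat\beta^o)-l_n(\beta)\le Cns\rho_n^2.$$
The covariate in the direction $\mathbf 1/\sqrt s$ is $\zeta_i=\pm1$. Optimizing (2.19) along this direction gives
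$$\frac1{2Ds}\Big(\sum_{j\in\mathcal A}U_j\Big)^2\le l_n(\hat\beta^o)-l_n(\beta),$$
so $\sum_{j\in\mathcal A}U_j\le Cns\rho_n$. Concavity gives $f(\rho_n)\le f(\beta_j)+\rho_nU_j$ for each $j\in\mathcal A$. Averaging over $j$, we obtain $f(\rho_n)\le Cn\rho_n^2$. With (2.22), this forces $\rho_n\ge\alpha s/(Cn)$, a contradiction when $c$ is small. ∎

**Remark 2** By part (i), BIC and the extended BIC [3] prefer an overfitted model to the true one in $\mathcal M$ when $s^2\gg n\log(nd)$. For $d=s+1$, the estimator in (i) is the SICA estimator at $\lambda=0$, which belongs to the grid used in [18]. The choice $k_n=2\log n$ is then inconsistent for $\sqrt{n\log n}\ll s\le n/\log n$. Part (ii) shows that best subset selection can fail even when $s$ is known.

**Remark 3** Selection in $\mathcal M$ is possible by other means. By (2.8) and Hoeffding's inequality, the log-rank scores satisfy
$$U_j(0)=I(j\le s)\,s^{-1/2}\partial_\gamma l_n(0)+O_p(\sqrt{n\log d})$$
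uniformly in $j$. Along $u=0$ and $0\le\gamma\le\Gamma$, we have $-\partial_\gamma^2l_n\ge cn$ with probability tending to one. Hence $\partial_\gamma l_n(0)\ge cn\gamma_0-O_p(\sqrt n)$. Thresholding these scores therefore recovers the signs whenever $\rho_n\gg\sqrt{\log d/n}$.

The logarithmic terms in Theorem 1 are necessary for classical reasons (compare [21]). We include the proof for completeness.

**Theorem 3** Let $n,d\to\infty$ with $2\le s\le d/2$, $s=o(n)$, $\log d\le n$ and $\rho_n\le\Gamma/\sqrt s$. Take $\alpha$ as in Theorem 2. There is $c=c(\Gamma)>0$ such that the following hold.

(i) If $k_n\le c\log d$, then in $\mathcal M$, with probability tending to one, some vector with at most $s+1$ nonzero entries has a smaller MBIC than every vector with support $\mathcal A$.

(ii) Construct the covariates of $\mathcal M$ with $s-1$ in place of $s$. For $s<j\le d$, let $\beta^{(j)}$ equal $\rho_n$ on $\{1,\dots,s-1,j\}$ and zero elsewhere. If $n\rho_n^2\le c\log d$, then for large $n$ every selection procedure has error probability at least $1/2$ under some $\beta^{(j)}$.

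**Proof** (i) We have $E\|U_{\mathcal A}(\beta_0)\|^2\le9ns$. By Lemma 1 and (C2) for the first $s$ covariates, with probability tending to one $\hat\beta^o$ exists and $\sum_i|z_i^T\hat\beta^o|\le Cn$. Since $l_n(\hat\beta^o)\ge l_n(0)\ge-D\log n$, we get $\sum_t\log\{S(\hat\beta^o,t)/n\}\le Cn$. Jensen's inequality then gives $\hat H_{\hat\beta^o}(1)\ge c$. By Markov's inequality, at least $cn$ survivors have residuals in (2.8) of absolute value at least $c$.

The columns $j\ge s+2$ consist of signs that are independent of these residuals. The contraction principle [7, Theorem 4.4] states that reducing the absolute coefficients of a sum of independent signs at most doubles its two-sided tail probabilities. Comparison with a binomial tail shows that the events $|U_j(\hat\beta^o)|\ge c\sqrt{n\log d}$ have conditional probability at least $cd^{-1/2}$. They are conditionally independent, so one of them occurs with probability tending to one. Now (2.19) gives a gain of order $\log d$.

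(ii) The linear predictors are bounded by $2\Gamma$ and differ between models by at most $2\rho_n$. The pairwise Kullback–Leibler divergences are thus at most $Cn\rho_n^2$. By Fano's inequality, the average error probability is at least $1-(Cn\rho_n^2+\log2)/\log(d-s)$. ∎

## 3 Computation

### 3.1 Algorithm

Theorem 1 concerns global optima. The minimizer of MBIC can also be found by the multi-stage convex relaxation of Zhang [23]. Put $\lambda=\sqrt{k_n/n}$ and $T=\lfloor\log_2m\rfloor+1$. Given a threshold $\theta>0$, start from $J_0=\emptyset$. For $t=0,\dots,T-1$, compute
$$\beta^{(t+1)}\in\arg\max_\beta\Big\{l_n(\beta)-n\lambda\sum_{j\notin J_t}|\beta_j|\Big\},\qquad J_{t+1}=\{j:|\beta_j^{(t+1)}|>\theta\}.\tag{3.1}$$
Then refit by maximum partial likelihood on $J_T$.

### 3.2 Tuning Parameter Selection

Run the algorithm for $\theta=2^a/\sqrt n$, $a=0,\dots,\lfloor\log_2n\rfloor$. Discard a run if a maximum is not attained or if $|J_T|>m$. Among the remaining refits, select the one with the smallest MBIC. This requires $O(\log n\log(2m))$ convex programs.

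**Theorem 4** Assume (C1), (C2), (2.2) and $m\ge\min(d,Ms)$, with $M=M(K,\varepsilon)$ sufficiently large. Then the selected refit equals $\hat\beta^o$ with probability at least $1-\varepsilon$.

**Proof** We work on the event used for Theorem 1. By Theorem 1(i), it is enough that one run gives $J_T=\mathcal A$. By (2.1) and (2.2), the grid contains some $\theta\in[\rho_n/4,\rho_n/2]$. For this run, put $e_t=|J_t\triangle\mathcal A|$, so that $e_0=s$.

Suppose that $e_t\le s$. Let $\tilde\beta+v$ be any point at which the objective in (3.1) is at least its value at $\tilde\beta$. By (2.6), both $\|U_{\mathcal A}(\tilde\beta)\|$ and $\|U(\tilde\beta)\|_\infty$ are at most $n\lambda/2$. Therefore
$$\{l_n(\tilde\beta)+v^TU(\tilde\beta)-l_n(\tilde\beta+v)\}+\frac{n\lambda}2\|v_{(\mathcal A\cup J_t)^c}\|_1\le n\lambda\big(\tfrac12+\sqrt{e_t}\big)\|v\|.$$
The term in braces is nonnegative, so $\|v\|_1\le5\sqrt s\|v\|$ and Lemma 1 applies. Since $\lambda\sqrt s\le K^2/\sqrt M$ is small, we obtain $\|v\|\le C\lambda(1+\sqrt{e_t})$. In particular, the maximum in (3.1) is attained.

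At a maximizer, every $j\in J_{t+1}\triangle\mathcal A$ has $|v_j|\ge\rho_n/4$ by (2.10). Hence
$$e_{t+1}\le C(1+e_t)/M\le(1+e_t)/4.$$
As the $e_t$ are integers, $e_{t+1}\le e_t/2$, and so $e_T=0$. ∎

## 4 Concluding Remarks

Under our conditions, the requirement $k_n\gg d$ of [18] can be replaced by $k_n\gg\log d+L_n$, where $L_n$ is of order $s^2/n$ for sub-Gaussian covariates. A polynomial term cannot be avoided in general. In the model $\mathcal M$, changing the shape of a concave penalty or its tuning rule does not remove the resulting loss in sign recovery.

The lower bounds are worst-case statements. Theorem 2 uses a small fixed event rate and a null covariate that determines the spread of the true covariates, and particular designs may allow smaller penalties. We have not determined the sharp constants or the exact threshold for a given design. We expect the exponent $3/2$ to govern logistic and Poisson regression as well, but have not proved this here.
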